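# Query Stability in Monotonic Data-Aware Business Processes: A Short Proof of the Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query is stable in a business process if no execution of the process changes its answers. Savković, Marengo and Nutt classified the complexity of stability for conjunctive queries and processes that only insert facts, under five restrictions and five complexity measures. We give a short proof of the whole classification. For processes without negation, it is enough to know the order in which pending instances first traverse transitions, because an instance can replay its own history. The remaining upper bounds come from short executions. All lower bounds, including undecidability of the unrestricted problem, are direct reductions from classical problems.

## 1 Introduction

A report computed from a database may be overtaken by processes that are still adding data. Consider a shop whose process ships only orders approved before a deadline. The list of shipped orders can grow while some approved order is waiting. Once the deadline has passed and all approved orders have been shipped, the list is final, and the query that returns it is *stable*.

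Savković, Marengo and Nutt [9] formalized this question with monotonic data-aware business processes (MDBPs). Their main result, Table 1 of [9], determines for which variants stability of conjunctive queries is decidable, and at what cost. We restate it as Theorem 3 and prove every entry. The result is theirs, and our contribution is the proof.

**Approach.** The proof in [9] builds a Datalog encoding for each decidable variant, and simulates Turing machines and stable models by processes. We replace these constructions by three elementary arguments.

(1) **Replay.** Without negation, a step that was possible once remains possible. An instance that only repeats old steps can therefore return to its place by replaying its history. This gives one lemma for all positive variants, with or without pending and new instances (Section 5).

(2) **Short Executions.** In the other decidable variants, a change of the answers has a short witness. It can be guessed, or unfolded into a first-order formula (Sections 6–8).

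(3) **Guess and Check.** A process with negation can write a relation nondeterministically and then inspect it. Guessing a multiplication table gives undecidability (Section 4). Guessing a coloring gives the data and process lower bounds for closed processes (Section 6).

Sections 2 and 3 define the model and state the theorem. Sections 9 and 10 discuss earlier work and the scope of the proof.

## 2 Monotonic Data-Aware Business Processes

We recall the model of [9].

**Notation.** A *value* is either a constant from an infinite set $\mathit{dom}$ or a *timestamp* from $\mathbb Q^+$. A *database* is a finite set of facts over values. A *body* is a conjunction of atoms, negated atoms, and comparisons ($<$, $\le$) between a variable and a timestamp. As usual, each variable of a body or rule occurs in a positive body atom, and comparisons hold only for timestamps. Throughout, $Q$ is a conjunctive query with $q\ge1$ relational atoms, which may contain constants.

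**Process Model.** A process model $\mathcal P$ is a directed multigraph of *places* and $m$ *transitions*, with a distinguished place $\mathit{start}$. Each transition $t$ carries a body $E_t$, its *execution condition*, and a *writing rule* $R(\bar u)\leftarrow B_t$. Bodies may use a special relation $\mathit{In}$, which is never written. A *record* is a tuple of the arity of $\mathit{In}$ that ends in a timestamp.

Given a record $r$ and a database $X$, we call $t$ *enabled for $r$ in $X$* if $E_t$ has a satisfying valuation in $X\cup\{\mathit{In}(r)\}$. We write $W_t(r,X)$ for the set of facts that one application of the writing rule derives from $X\cup\{\mathit{In}(r)\}$.

**Configuration.** An MDBP $\mathcal B=\langle\mathcal P,\mathcal I,D,\tau\rangle$ adds to $\mathcal P$ a set $\mathcal I$ of $k$ *pending instances*, a database $D$, and a current time $\tau$. Each instance $o$ has a place and an unchanging record $r_o$. *New instances* can enter at $\mathit{start}$ with any *admissible* record, that is, one whose timestamp is at least $\tau$.

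**Execution of an MDBP.** A *move* is a pair $(o,t)$ of an instance and a transition. It can be made in database $X$ if $o$ is at the source of $t$ and $t$ is enabled for $r_o$ in $X$. It takes $o$ to the target of $t$ and replaces $X$ by $X\cup W_t(r_o,X)$. An *execution* is a finite sequence of moves, its *steps*, made one after another from the initial configuration. Its final database is *reachable*.

In [9], starting an instance is a separate step that advances the clock. No body reads the clock, so all new instances of an execution can be started at the outset, in the order of their timestamps. We thus obtain the same reachable databases by assuming that, for each admissible record, infinitely many new instances wait at $\mathit{start}$.

## 3 The Query Stability Problem

**Definition 1 (Stability).** A *witness* is an execution whose final database $X$ satisfies $Q(X)\ne Q(D)$. The query $Q$ is *stable* in $\mathcal B$ if there is no witness.

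Since $D\subseteq X$ and $Q$ is monotone, a witness always produces a *new answer*, an element of $Q(X)\setminus Q(D)$.

**Definition 2 (Restrictions).** An MDBP is

- *positive* if its bodies have no negated atoms;
- *fresh* if it has no pending instances;
- *acyclic* if its multigraph has no cycle;
- *rowo* (read-only-write-only) if no relation occurs both in a body and in a rule head;
- *closed* if new instances are disallowed.

**Complexity Measures.** Data, instance, process and query complexity let only $D$, $\mathcal I$, $\mathcal P$ or $Q$ vary, respectively. Combined complexity lets the whole input vary. For $\mathrm{AC}^0$ bounds, the input is viewed as a relational structure, in which comparisons with fixed timestamps are unary predicates.

**Theorem 3 (Savković, Marengo, Nutt).** *Stability of conjunctive queries in MDBPs has the complexity shown below. Each row holds under its required restrictions together with any subset of its optional ones. Every class other than $\mathrm{AC}^0$ indicates completeness. The one exception is that instance complexity is trivial in fresh variants.*

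| Required | Optional | Data | Instance | Process | Query | Combined |
|---|---|---|---|---|---|---|
| none | fresh, acyclic | undecidable | undecidable | undecidable | undecidable | undecidable |
| closed | none | coNP | coNP | coNEXPTIME | $\Pi_2^P$ | coNEXPTIME |
| positive | closed | PTIME | coNP | EXPTIME | $\Pi_2^P$ | EXPTIME |
| positive | fresh, acyclic | PTIME | coNP | EXPTIME | $\Pi_2^P$ | EXPTIME |
| closed, acyclic | positive | in $\mathrm{AC}^0$ | coNP | PSPACE | $\Pi_2^P$ | PSPACE |
| rowo | any, but not both fresh and closed | in $\mathrm{AC}^0$ | in $\mathrm{AC}^0$ | coNP | $\Pi_2^P$ | $\Pi_2^P$ |

*Outside the instance column, the lower bounds hold with a single pending instance in closed variants, and with none in the others.*

**Classical Results.** We use that a fixed first-order sentence can be evaluated in $\mathrm{AC}^0$ [1]. We reduce from the following problems.

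- Circuit satisfiability and graph 3-colorability are NP-hard. Truth of a quantified Boolean circuit is PSPACE-hard, and $\Pi_2^P$-hard for the prefix $\forall\bar x\exists\bar y$ [7].
- 3-colorability is NEXPTIME-hard for graphs on $\{0,1\}^n$ whose edge relation is given by a circuit [6, 8].
- Whether a positive Datalog program derives a nullary goal from a database is PTIME-hard for some fixed program, and EXPTIME-hard for some fixed database [2].
- The *table* of a semigroup is the set of facts $M(a,b,c)$ with $ab=c$. It is undecidable whether a given finite nonempty set of $M$-facts is contained in the table of a finite semigroup. This is the *embedding problem for finite semigroups* [5], whose undecidability goes back to Gurevich [4].

In reductions, execution conditions are $\mathit{true}$ unless stated otherwise.

**Costs.** Let $N$ be the input size. Call a quantity *moderate* if it is at most $N^{O(|\mathcal P|)}$. Such a quantity is polynomial for fixed $\mathcal P$ and exponential in general. Over polynomially many values, there are moderately many records, valuations of a body, and facts that $\mathcal P$ can write.

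Our algorithms look for a witness, so they decide the complement of stability. Several end with the *final test* $Q(X)\ne Q(D)$, where $X\supseteq D$ has moderate size and polynomially many values. This test takes exponential time in general, and polynomial time for fixed $\mathcal P$ and $Q$. For fixed $\mathcal P$ it is in $\Sigma_2^P$: guess a valuation of $Q$ in $X$, and use an NP oracle to check that its answer is not in $Q(D)$.

## 4 Undecidable MDBPs

We let new instances guess a multiplication table, and let one instance lock and check it.

**The Process.** One transition leads from $\mathit{start}$ to a dead end. It has the condition $\neg\mathit{Lock}$ and the rule
$$M(x,y,z)\leftarrow\mathit{In}(x,y,z,\_,\_,\_).$$
A separate path also leaves $\mathit{start}$. Its first transition has the condition $\neg\mathit{Lock}$ and writes $\mathit{Lock}$. The subsequent transitions carry these rules, in order:

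$$
\begin{aligned}
\mathit{Eq}(x_i,x_i)&\leftarrow M(x_1,x_2,x_3)\qquad(i=1,2,3)\\
\mathit{Def}(x,y)&\leftarrow M(x,y,z)\\
\mathit{Bad}&\leftarrow \mathit{Eq}(x,x),\ \mathit{Eq}(y,y),\ \neg\mathit{Def}(x,y)\\
\mathit{Bad}&\leftarrow M(x,y,z),\ M(x,y,z'),\ \neg\mathit{Eq}(z,z')\\
\mathit{Bad}&\leftarrow M(x,y,u),\ M(y,z,v),\ M(u,z,w),\ \neg M(x,v,w)\\
\mathit{Ok}&\leftarrow\neg\mathit{Bad}.
\end{aligned}
$$

At most one instance enters the path. Before it does, any finite set of $M$-facts can be added, and afterwards $M$ is frozen. The three rules for $\mathit{Bad}$ detect that $M$ is not total, not functional, or not associative on the values it mentions. So if the auxiliary relations are initially empty, we have:

> $(*)$ The nonempty $M$-parts of reachable databases that contain $\mathit{Ok}$ are exactly the tables of finite semigroups that contain the initial $M$-facts.

**Relays.** The following gadget lets the pending instances carry the input. Let $C(\bar x)$ be a conjunction of positive atoms, possibly with further variables. Add a separate transition between two additional places, with the rule
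$$\mathit{Turn}(j)\leftarrow\mathit{In}(\bar x,i,j,\_),\ \mathit{Turn}(i),\ C(\bar x),$$
and add $\mathit{Turn}(\mathit{first})$ to $D$. Given tuples $\bar a_1,\dots,\bar a_n$ with $n\ge1$, choose distinct constants $e_0=\mathit{first},e_1,\dots,e_n=\mathit{last}$. At the source of the transition, put $n$ pending instances with records $(\bar a_i,e_{i-1},e_i,\tau)$.

Only the $i$-th instance can write $\mathit{Turn}(e_i)$, and it needs both $\mathit{Turn}(e_{i-1})$ and $C(\bar a_i)$. Hence $\mathit{Turn}(\mathit{last})$ is present only if all $C(\bar a_i)$ hold. Conversely, once they all hold, moving the instances in order writes it. Only $\mathcal I$ depends on the tuples.

**Proposition 4 (Undecidability).** *Stability is undecidable in data, process and query complexity for fresh acyclic MDBPs, and in instance complexity for acyclic MDBPs.*

*Proof.* Let $A$ be an input of the embedding problem. Start from the process above, with $D=\mathcal I=\emptyset$ and $Q\leftarrow\mathit{Ok}$, and make one of four changes.

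- *Data:* take $D=A$.
- *Process:* add the facts of $A$ to the body of the rule for $\mathit{Ok}$.
- *Query:* add the facts of $A$ to the body of $Q$.
- *Instance:* add a relay for $C=M(x,y,z)$ and the triples of $A$, and add $\mathit{Turn}(\mathit{last})$ to the body of $Q$.

By $(*)$, in each case a witness exists iff $A$ is contained in the table of a finite semigroup. ∎

## 5 Positive MDBPs

We first confine new instances to finitely many values. We then describe the reachable databases up to inclusion.

**Abstraction.** Let $K$ be the set of values in the input. Call $\tau$ and the timestamps in comparisons *thresholds*. Partition all values into *classes*: the set $\mathit{dom}$, each threshold by itself, and the open intervals into which the thresholds cut $\mathbb Q^+$. Let $\Delta$ consist of $K$ and, from each infinite class, $q\cdot\mathrm{arity}(\mathit{In})$ *spare* values outside $K$. The set $\Delta$ has polynomial size. Spare values can be stored as symbols tagged with their class.

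The second case of the next lemma is needed in Section 8.

**Lemma 5 (Abstraction).** *Consider a witness in an MDBP. If the MDBP is positive, or if the witness moves at most $q$ instances, then there is a witness with the same numbers of steps and instances whose records are all over $\Delta$.*

*Proof.* Let $h$ fix $K$ and send every other value in the records of the witness to a spare value of its class. In the second case there are enough spare values to make $h$ injective. Change the record $r$ of each new instance to $h(r)$, which is again admissible.

The map $h$ preserves positive atoms and comparisons. If it is injective, it also preserves negated atoms. By induction, each step can still be made, and the old and new databases after $i$ steps satisfy $h(X_i)\subseteq X_i'$, with equality if $h$ is injective.

If $\bar a$ was a new answer, then $h(\bar a)$ is an answer at the end of the modified execution. It either equals $\bar a$ or contains a spare value, so it is not in $Q(D)$. ∎

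For the upper bounds of this section, let $\mathcal B$ be positive and restrict all records to $\Delta$. Then only finitely many facts can be written. As the database grows, enabled transitions stay enabled and the sets $W_t(r,X)$ grow.

**Plans.** A *plan* $\pi$ is a sequence of pairwise distinct moves of pending instances. For a pending instance $o$:

- its *home* is the target of its last move in $\pi$, or its initial place if it has no move in $\pi$;
- its *range* is the set of places reachable from its home along zero or more transitions $t$ with $(o,t)\in\pi$.

Neither notion depends on a database. A database $X$ is *$\pi$-saturated* if it meets two conditions.

- **(S1)** $W_t(r_o,X)\subseteq X$ whenever $(o,t)\in\pi$ and the source of $t$ is in the range of $o$.
- **(S2)** $W_t(r,X)\subseteq X$ whenever $r$ is admissible and $t$ is the last transition of a walk from $\mathit{start}$ whose transitions are all enabled for $r$ in $X$.

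If $\mathcal B$ is closed, we drop (S2). By monotonicity, each $X$ has a least $\pi$-saturated superset $\mathrm{sat}_\pi(X)$, obtained by adding missing facts until none is left.

We define *valid* plans $\pi$ and their databases $D_\pi$ inductively. The empty plan $\varepsilon$ is valid, and $D_\varepsilon=\mathrm{sat}_\varepsilon(D)$. A plan $\pi'=\pi\cdot(o,t)$ is valid if $\pi$ is valid, the source of $t$ is in the range of $o$ under $\pi$, and $t$ is enabled for $r_o$ in $D_\pi$. In that case
$$D_{\pi'}=\mathrm{sat}_{\pi'}\bigl(D_\pi\cup W_t(r_o,D_\pi)\bigr).$$

**Lemma 6 (Replay).** *In a positive MDBP with records restricted to $\Delta$:*

*a) every reachable database is contained in $D_\pi$ for some valid plan $\pi$;*

*b) for every valid plan $\pi$, some reachable database contains $D_\pi$.*

*Proof.* a) Follow an execution, and let $\pi$ list the moves made so far by pending instances, in order of first occurrence. We maintain three properties: $\pi$ is valid, the current database is contained in $D_\pi$, and every pending instance is within its range. They hold initially. Consider the next step $(o,t)$.

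- If $o$ is new, all transitions it has taken, including $t$, are enabled for $r_o$ in $D_\pi$. By (S2), the facts it writes lie in $D_\pi$.
- If $(o,t)\in\pi$, then $o$ stays within its range. By (S1), the facts it writes lie in $D_\pi$.
- Otherwise $\pi'=\pi\cdot(o,t)$ is valid, and $D_{\pi'}$ contains the resulting database. The instance $o$ is at its new home, and the other ranges are unchanged.

b) Say that an execution *realizes* $\pi$ if the set of moves made by pending instances is exactly the set of moves in $\pi$, and every pending instance ends at home.

We claim that any such execution extends to one that realizes $\pi$ and ends in a $\pi$-saturated database. Let $X$ be its final database.

- If (S2) fails for $X$, send an unused new instance along the offending walk.
- If (S1) fails for $(o,t)$, lead $o$ from its home to the source of $t$ by moves in $\pi$, and let it traverse $t$. Since $(o,t)\in\pi$, the instance has been at the target of $t$ before, and its subsequent steps took it home. Let it replay those steps. Every move used here has been made before, so its transition is still enabled.

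Either extension realizes $\pi$ and adds a fact. Only finitely many facts can be added, which proves the claim.

We now show by induction that every valid $\pi$ is realized by an execution whose final database contains $D_\pi$. For $\pi=\varepsilon$, apply the claim to the empty execution. For $\pi'=\pi\cdot(o,t)$, take the execution for $\pi$, lead $o$ to the source of $t$ by moves in $\pi$, and let it traverse $t$. This is possible because $\pi'$ is valid. The result realizes $\pi'$, and its database contains $D_\pi\cup W_t(r_o,D_\pi)$. The claim extends this database to a $\pi'$-saturated one, which must contain $D_{\pi'}$. ∎

**Proposition 7.** *For positive MDBPs, closed or not, stability is in PTIME in data complexity, in coNP in instance complexity, in $\Pi_2^P$ in query complexity, and in EXPTIME in combined complexity.*

*Proof.* By Lemmas 5 and 6 and monotonicity of $Q$, a witness exists iff $Q(D_\pi)\ne Q(D)$ for some valid plan $\pi$.

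A plan has at most $km$ moves. A saturation takes moderately many rounds, each of which evaluates the bodies and searches the graph once per instance or record. So checking a plan and computing $D_\pi$ takes moderate time.

There are at most $(km+1)^{km}$ plans. For data and combined complexity, try them all: their number is constant and exponential, respectively. For instance and query complexity, guess one. In each case, finish with the final test. ∎

**Data and Process Complexity.** The next reduction is the one given in [9].

**Lemma 8.** *Stability is PTIME-hard in data complexity and EXPTIME-hard in process complexity, both for positive closed MDBPs with one instance and for positive fresh acyclic MDBPs.*

*Proof.* Given a Datalog program and a database $D$, create one transition per rule and let $Q$ ask for the goal. In the closed case, make the transitions loops at the place of the instance. In the fresh case, make them parallel edges from $\mathit{start}$ to a dead end. Either way the rules can be applied in any order and any number of times. So the least model is reachable and contains every reachable database. We may assume that the goal is not in $D$. Then a witness exists iff the program derives the goal. ∎

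**Instance Complexity.**

**Lemma 9.** *Stability is coNP-hard in instance complexity for positive acyclic MDBPs, closed or not.*

*Proof.* Leave $\mathit{start}$ isolated, so that new instances cannot move. Between two other places, put three parallel transitions with the rules $\mathit{Col}(x,c)\leftarrow\mathit{In}(x,\_,\_,\_,\_)$, for $c=1,2,3$. Let $D$ contain $\mathit{Neq}(c,d)$ for all distinct colors $c,d$.

Given a graph with at least one edge, put one instance per vertex at the source of these transitions, with the vertex as the first entry of its record. Each vertex can thus receive any color, but at most one. Add a relay for the edges of the graph and the condition
$$C(x,y)=\mathit{Col}(x,u),\ \mathit{Col}(y,v),\ \mathit{Neq}(u,v).$$
Then $Q\leftarrow\mathit{Turn}(\mathit{last})$ has a witness iff the graph is 3-colorable. ∎

**Query Complexity.** Let $D_{\mathrm{bool}}$ consist of $\mathit{Bit}(0)$, $\mathit{Bit}(1)$ and the four facts of the truth table $\mathit{Nand}$. For a NAND circuit $C$ with inputs $\bar x$ and output $z$, let $[C](\bar x;z)$ be the body with one variable per wire, one $\mathit{Bit}$-atom per input and one $\mathit{Nand}$-atom per gate. Over $D_{\mathrm{bool}}$ it expresses $C(\bar x)=z$.

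**Lemma 10.** *Stability is $\Pi_2^P$-hard in query complexity for positive acyclic rowo MDBPs, both fresh ones and closed ones with one instance.*

*Proof.* Let $D=D_{\mathrm{bool}}\cup\{\mathit{Out}(1)\}$. The process has one transition, from $\mathit{start}$ to a dead end, which writes $\mathit{Out}(0)$. In the closed case, the instance is at $\mathit{start}$. Take
$$Q(\bar x)\leftarrow[C](\bar x,\bar y;z),\ \mathit{Out}(z).$$
Initially, $Q$ returns the bit tuples $\bar x$ with $C(\bar x,\bar y)=1$ for some $\bar y$. After the transition, it returns all bit tuples. So $Q$ is stable iff $\forall\bar x\exists\bar y\ C(\bar x,\bar y)=1$. ∎

## 6 Closed MDBPs

With negation, a transition can become disabled, so replay is not available. We shorten witnesses instead.

Given a witness, fix a valuation of $Q$ that yields a new answer. Call a fact *relevant* if it is one of the at most $q$ facts used by this valuation, or if its relation occurs in a body of $\mathcal P$.

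**Lemma 11 (Shortening).** *In any MDBP, if a witness adds at most $s$ relevant facts to $D$, then some witness moves at most $s$ instances and has at most $s(sm+1)$ steps.*

*Proof.* Mark the at most $s$ steps that add a relevant fact not present before. Bodies read only relevant facts and the record. By induction, deleting unmarked steps therefore preserves the relevant facts present before each remaining step and at the end. The result is again a witness, provided each instance still follows a walk from its initial place.

First delete the steps of each instance after its last marked step, or all its steps if none is marked. At most $s$ instances remain. Next, suppose a move $(o,t)$ occurs twice in a block of consecutive unmarked steps. The steps of $o$ from the first occurrence up to, but excluding, the second form a closed walk, so we delete them.

When no such repetition is left, there are at most $s$ blocks. Each has at most $sm$ steps and is followed by a marked step. ∎

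**Proposition 12.** *For closed MDBPs, stability is in coNP in data and instance complexity, in $\Pi_2^P$ in query complexity, and in coNEXPTIME in combined complexity.*

*Proof.* All written facts are over the values of the input, so Lemma 11 applies with moderate $s$. Guess an execution of moderate length, simulate it in moderate time, and apply the final test. ∎

**Lemma 13.** *For closed MDBPs with one instance, stability is coNP-hard in data complexity and coNEXPTIME-hard in process complexity.*

*Proof.* Let $D$ store a nonempty graph in $\mathit{Edge}$, and a linear order of its vertices in $\mathit{First}$, $\mathit{Succ}$ and $\mathit{Last}$. The instance first traverses a transition with the rule $\mathit{Col}(x,1)\leftarrow\mathit{First}(x)$. It arrives at a place with three loops, one for each $c=1,2,3$, with the rules
$$\mathit{Col}(y,c)\leftarrow\mathit{Succ}(x,y),\ \mathit{Col}(x,z),\ \neg\mathit{Col}(y,1),\ \neg\mathit{Col}(y,2),\ \neg\mathit{Col}(y,3).$$
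It can leave along a path of two transitions, with the rules
$$\mathit{Bad}\leftarrow\mathit{Edge}(x,y),\ \mathit{Col}(x,z),\ \mathit{Col}(y,z),\qquad\quad \mathit{Ok}\leftarrow\mathit{Last}(x),\ \mathit{Col}(x,z),\ \neg\mathit{Bad}.$$

The colored vertices always form an initial segment of the order, and each has exactly one color. Loop $c$ gives color $c$ to the next vertex, if there is one. Fixing the color of the first vertex loses no generality. Hence $Q\leftarrow\mathit{Ok}$ has a witness iff the graph is 3-colorable. This proves the bound for data complexity.

For a graph on $\{0,1\}^n$ given by a circuit, use the same process with $x$ and $y$ read as $n$-tuples, and take $D=D_{\mathrm{bool}}$. With the lexicographic order, each of $\mathit{Edge}$, $\mathit{First}$, $\mathit{Succ}$ and $\mathit{Last}$ is a relation $R$ computed by a circuit $C_R$ of polynomial size. Let the instance begin with four transitions that write these relations by the rules $R(\bar x)\leftarrow[C_R](\bar x;1)$. Now only the process model depends on the graph. ∎

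## 7 Acyclic Closed MDBPs

In an acyclic closed MDBP no move can be repeated, so executions have at most $km$ steps. We describe each of them by a formula.

**Unfolding.** A *schedule* is a sequence of moves $\sigma=(o_1,t_1),\dots,(o_\ell,t_\ell)$ in which each instance follows a walk from its initial place, regardless of execution conditions. We define formulas $R^0,\dots,R^\ell$ for each database relation $R$, starting with $R^0=R$.

For a body $\beta$, let $\beta^i(r)$ result from replacing each database relation $R$ by $R^i$, and each atom $\mathit{In}(\bar v)$ by $\bar v=r$. Define $Q^i$ in the same way. If $t_i$ has the rule $R(\bar u)\leftarrow\beta$ with variables $\bar y$, put
$$R^i(\bar x)\ :=\ R^{i-1}(\bar x)\ \vee\ \exists\bar y\,\bigl(\bar x=\bar u\wedge\beta^{i-1}(r_{o_i})\bigr),$$
and put $S^i:=S^{i-1}$ for all other relations $S$. With $\bar z_i$ denoting the variables of $E_{t_i}$, let
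$$\varphi_\sigma\ :=\ \bigwedge_{i=1}^{\ell}\exists\bar z_i\,E_{t_i}^{i-1}(r_{o_i})\ \wedge\ \exists\bar x\,\bigl(Q^\ell(\bar x)\wedge\neg Q^0(\bar x)\bigr).$$
Quantifiers range over any set that contains the values of the input and of the records.

**Lemma 14 (Unfolding).** *In any MDBP, a schedule $\sigma$ is a witness iff $D\models\varphi_\sigma$.*

*Proof.* By induction, $R^i$ defines the contents of $R$ after the first $i$ writing rules have been applied. So $\varphi_\sigma$ says that every step is enabled and that there is a new answer at the end. ∎

**Proposition 15.** *For acyclic closed MDBPs, stability is in $\mathrm{AC}^0$ in data complexity and in PSPACE in combined complexity.*

*Proof.* If only $D$ varies, the disjunction of $\varphi_\sigma$ over all schedules is a fixed first-order sentence. In general, enumerate the schedules and evaluate each $\varphi_\sigma$ by recursive calls to the definitions of the $R^i$, without expanding them. The recursion has depth $O(km+1)$, and each call stores one tuple and one valuation. ∎

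**Lemma 16.** *Stability is PSPACE-hard in process complexity for positive acyclic closed MDBPs with one instance.*

*Proof.* Given a circuit $C(x_1,\dots,x_n)$ whose inputs are quantified in this order, take $D=D_{\mathrm{bool}}$ and let the instance follow a single path. The first rule is $T_n(x_1,\dots,x_n)\leftarrow[C](x_1,\dots,x_n;1)$. For $i=n,\dots,1$, with $\bar x=(x_1,\dots,x_{i-1})$, the next rule is
$$T_{i-1}(\bar x)\leftarrow T_i(\bar x,y)\qquad\text{or}\qquad T_{i-1}(\bar x)\leftarrow T_i(\bar x,0),\ T_i(\bar x,1),$$
according as $x_i$ is existential or universal. Then $Q\leftarrow T_0$ has a witness iff the quantified circuit is true. ∎

## 8 Read-Only-Write-Only MDBPs

In a rowo MDBP no body reads a written relation, so a witness adds at most $q$ relevant facts. By Lemmas 11 and 5, if there is a witness, then there is a *small* one: it moves at most $q$ instances, has at most $q(qm+1)$ steps, and uses only records over $\Delta$.

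**Proposition 17.** *For rowo MDBPs, closed or not, stability is in $\mathrm{AC}^0$ in data and instance complexity, in coNP in process complexity, and in $\Pi_2^P$ in combined complexity.*

*Proof.* Guess a small schedule and a valuation of the execution condition of each step. Guess also a valuation of $Q$. For each fact that it uses outside $D$, guess a step and a valuation of its writing rule that produces the fact. Since bodies read only $D$ and the record, these guesses can be verified in polynomial time. It remains to check that the answer is not in $Q(D)$. This takes one call to an NP oracle in general, and polynomial time for fixed $Q$. The bounds for combined and process complexity follow.

Now fix $\mathcal P$, $Q$ and $\tau$. Represent $\mathcal I$ by a relation that lists each instance with its place and record, and adjoin the constantly many spare values to the universe. Up to the names and records of their instances, there are constantly many small schedules. Each such pattern specifies the moves, which instances are new, and where the pending ones begin.

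For each pattern $\sigma$, treat the names and records as existentially quantified variables, and assert that

- the pending instances are distinct and listed in $\mathcal I$ with these places and records;
- the records of the new instances are admissible and over $\Delta$;
- $\varphi_\sigma$ holds.

By Lemma 14, the disjunction over all patterns is a fixed first-order sentence that holds iff there is a witness. ∎

**Lemma 18.** *Stability is coNP-hard in process complexity for positive acyclic rowo MDBPs, both fresh ones and closed ones with one instance.*

*Proof.* Take $D=D_{\mathrm{bool}}$ and one transition from $\mathit{start}$ to a dead end, with the rule $\mathit{Ok}\leftarrow[C](\bar x;1)$. In the closed case, the instance is at $\mathit{start}$. Then $Q\leftarrow\mathit{Ok}$ has a witness iff $C$ is satisfiable. ∎

**Proof of Theorem 3.** The first row is Proposition 4. The other rows are covered as follows.

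| Variant | Upper bounds | Data and process lower bounds |
|---|---|---|
| closed | Proposition 12 | Lemma 13 |
| positive (both rows) | Proposition 7 | Lemma 8 |
| closed, acyclic | Propositions 12 and 15 | Lemma 16 |
| rowo | Proposition 17 | Lemma 18 |

Lemma 9 gives every coNP lower bound in the instance column, and Lemma 10 gives every $\Pi_2^P$ lower bound in the query column. Upper bounds for combined complexity apply to each measure, and lower bounds for each measure apply to combined complexity. In fresh variants $\mathcal I$ is empty, so nothing varies in instance complexity. ∎

## 9 Related Work

The closest work is the original proof by Savković, Marengo and Nutt [9], and we know of no other proof of the classification. We compare with their extended version. It defers several proofs to a technical report, which we have not consulted.

We assume no lemma of [9], but we reuse several of its ideas:

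- collapsing new values to representatives;
- saturating a positive process with new instances, as in (S2);
- cutting unproductive loops;
- keeping one copy of each relation per step;
- guessing the supporting facts in the rowo case;
- the reduction in Lemma 8, and the choice of 3-colorability for Lemma 9.

For positive closed processes, [9] uses greedy executions. These alternate safe and critical steps, defined through strongly connected components that grow and merge as facts are written. The authors observe that a step can be critical only on its first occurrence. Lemma 6 builds on that observation by recording *all* first occurrences. The replay argument then guarantees a way back, so no components have to be computed.

Related ideas appear in the verification of shared-memory systems. Esparza, Ganty and Majumdar [3] classify executions by their sequences of first writes, and their copycat lemma lets an additional process imitate an existing one. A pending instance cannot be duplicated, so in Lemma 6 it imitates its own past.

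Kolaitis, Panttaja and Tan [5] used the embedding problem for finite semigroups to prove undecidability in data exchange. Our three tests on $M$ follow theirs. Kolaitis and Papadimitriou [6] combined succinct 3-colorability with circuits written as rules to study Datalog with negation, and Lemma 13 adapts this idea to processes. These two reductions replace the simulations of Turing machines and of stable models in [9].

## 10 Discussion and Conclusion

**Discussion.** We have proved the complexity classification of [9] in full. That paper also offers its Datalog programs as a way to run stability checks on existing engines. Our proof bypasses those programs, and we do not re-establish their correctness. We also do not treat the extensions with updates and deletions mentioned in its closing discussion.

**Contributions.** The upper bounds rest on four short lemmas: abstraction, replay, shortening and unfolding. Replay treats all positive variants at once, and shortening treats the closed and rowo variants at once. Each lower bound is given by an explicit process with a few rule patterns.
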